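# Lifted target-following algorithm for sampling from polytopes in Õ(n^{2.5}) real operations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex sets that arise in the Parabolic Target Space (PTS) approach to weighted linear complementarity problems. They are defined by $n$ constraints $u_iv_i\ge w_i^2$, $u_i,v_i\ge0$, on affine functions, and they include all polytopes with $n$ facets. Suppose that a strictly feasible point is given, together with an inscribed and a circumscribed cube centered at it, with ratio $R$. We generate a point within total variation distance $\varepsilon$ of the uniform distribution in an expected number of $\tilde O(n^{2.5})$ real operations, where $\tilde O$ hides a fixed power of $\ln(2nR/\varepsilon)$. No warm start or isotropic position is needed. We also estimate the volume with relative error $\varepsilon$ and probability $3/4$ in $\tilde O(n^3/\varepsilon^2)$ operations. The method replaces a weighted barrier by extra variables under parabolic-type walls, and its corrector is a billiard in the lifted set.

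**Keywords** Interior-point algorithm · Parabolic target space · Sampling from polytopes · Volume computation · Billiard walk · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 68W20 · 65C05

## 1 Introduction

The subject of this paper is the *convex feasibility problem (CFP)* with solution set

$$
K=\left\{\mathbf y\in\mathbb R^d:\ B_i(\mathbf y):=\begin{pmatrix}u_i(\mathbf y)&w_i(\mathbf y)\\ w_i(\mathbf y)&v_i(\mathbf y)\end{pmatrix}\succeq0,\quad i=1,\dots,n\right\},\tag{CFP}
$$

where $u_i,v_i,w_i$ are affine functions. The choice $u_i=v_i$, $w_i=0$ gives an arbitrary polyhedron. We assume that a point $\mathbf y^0$ and numbers $r>0$, $R\ge1$ are given such that

$$
B_i(\mathbf y^0)\succ0\ \text{ for all } i,\qquad \mathbf y^0+r[-1,1]^d\subseteq K\subseteq\mathbf y^0+rR\,[-1,1]^d.\tag{1}
$$

Nesterov [22] used such constraints to build the *parabolic target space* (PTS) for linear programming. E.-Nagy et al. [8] extended the construction to monotone weighted linear complementarity problems (WLCPs). In their approach the weights do not multiply the barrier. They enter as the variables $w_i$ of a larger convex set. The resulting interior-point algorithm (IPA) starts from any strictly feasible point and follows the centers of a sequence of CFPs, using $O(\sqrt n)$ iterations per digit of accuracy. For linear programming, Vaidya [25] showed that a path of this length can be followed in $O(n^{2.5})$ operations per digit, and Cohen et al. [5] reduced this further.

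It is natural to ask whether target following can produce a *typical* point of $K$, instead of its center, at a similar cost. Kannan and Narayanan [14] introduced a random walk based on the logarithmic barrier; see Kook [16] for recent progress on such walks. Lee and Vempala [18] sampled from polytopes with $\tilde O(nd^{2/3})$ steps of Riemannian Hamiltonian Monte Carlo, and computed the volume with $\tilde O(nd^{2/3}/\varepsilon^2)$ steps. Gatmiry et al. [10] obtained $\tilde O(n^{1/3}d^{4/3})$ steps for sampling. For $n=\Theta(d)$, these sampling bounds mean about $n^{\omega+5/3}\approx n^{4.04}$ operations, where $\omega$ is the best known exponent of matrix multiplication. Gu et al. [13] recently reported a gain of a factor $n^{2/3}$ over the earlier running times in this regime.

Under assumption (1), we prove that an expected number of $\tilde O(n^{2.5})$ operations is enough for sampling (Theorem 5.3). For $n=\Theta(d)$, the gain over [10, 18] exceeds $n^{3/2}$, and the exponent is the one Vaidya obtained for optimization. We also compute the volume in $\tilde O(n^3/\varepsilon^2)$ operations (Theorem 5.4). To our knowledge, both bounds are new for polytopes. We claim no improvement when $n$ is much larger than $d$.

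Our starting point is an observation on the feasible set of [8]. If $w_i$ is left free under the constraint $w_i^2\le u_iv_i$, then integrating it out produces the factor $(u_iv_i)^{1/2}$. So the Gibbs measure of a weighted barrier is a projection of a *uniform* measure on a convex set. In that set we can move along straight lines and reflect at the walls, with no time discretization. This gives a corrector of cost $\tilde O(n^2/\sqrt\alpha)$ for barrier weight $\alpha$. Halving $\alpha$ takes $\tilde O(\sqrt{n\alpha})$ predictor steps, and the two powers of $\alpha$ cancel. The remaining difficulty is that the scaling must be learned from random points and updated lazily, without biasing those points.

Several ingredients come from earlier work. The billiard walk is due to Gryazina and Polyak [12], and its implementation with linear cost per reflection to Chalkis et al. [4]. Its relaxation bound (Theorem 4.1) is a version of results of Lu and Wang [21] and of Eberle and Lörler [9]; we include a short proof that allows corners. Annealing for the volume follows Lovász and Vempala [20], and annealing with barriers appears in [17, 18]. Lazy updates in batches come from [5, 25]. Scaling one group of particles by another was used by Leimkuhler et al. [19].

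Section 2 builds the model and Section 3 gives the algorithm. Section 4 analyses its steps, and Section 5 derives the complexity bounds. Appendix I applies them to monotone WLCPs. The known results that we use are stated in Appendix II.

We count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\ln$, and draws of uniform, Gaussian and gamma variables have unit cost. Matrices of order $m$ are multiplied, inverted and factorized in $O(m^{2.4})$ operations [3, 6]. For $\varepsilon\in(0,1/2)$ we put

$$
L=\lceil C_0\ln(2nR/\varepsilon)\rceil,\qquad \delta=e^{1-L},
$$

where $C_0$ is a sufficiently large absolute constant. Thus $\delta$ stays small after multiplication by any of the fixed powers of $n$, $L$ and $1/\varepsilon$ that occur below. The symbol $\tilde O$ hides a fixed power of $L$. For measures, $\|\cdot\|$ is the total variation norm. For positive definite matrices we use the metric

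$$
\operatorname{dist}(A,B)=\min\{s\ge0:\ e^{-s}A\preceq B\preceq e^sA\}.
$$

## 2 From the convex feasibility problem to a family of measures

### 2.1 The target space

After a change of variables and a congruence in each block, we may assume that $\mathbf y^0=\mathbf 0$, $r=1$ and $B_i(\mathbf y)=I+A_i(\mathbf y)$ with linear $A_i$. By (1), the spectral norm of $A_i(\mathbf y)$ is at most $\|\mathbf y\|_\infty$. Since $K$ is bounded, $d\le3n$.

To $\mathbf x=(\mathbf y,\tau,\theta)\in\mathbb R^{d+2}$ we assign $\nu=2n+d$ blocks $X_1,\dots,X_\nu$:

$$
\tau I+A_i(\mathbf y)\ \ (i\le n),\qquad \operatorname{diag}(\theta+y_j,\theta-y_j)\ \ (j\le d),\qquad \theta I\ \ (n\text{ copies}).
$$

The repetition of the last block is Renegar's device [24]. The blocks determine $\mathbf x$. They are all positive semidefinite exactly on the cone

$$
\mathcal C=\{\mathbf x:\ \tau\ge0,\ \mathbf y\in\tau K,\ \|\mathbf y\|_\infty\le\theta\},
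$$

which has the barrier $F(\mathbf x)=-\sum_i\ln\det X_i$.

A *scaling* is a tuple $S=(S_1,\dots,S_\nu)$ of positive definite $2\times2$ matrices. It defines the Euclidean norm

$$
\|\mathbf x\|_S^2=\sum_i\|S_i^{-1/2}X_iS_i^{-1/2}\|_F^2 .
$$

The Hessian of $F$ at an interior point gives this norm, with $S$ equal to the blocks of that point.

A *target* is a pair $\mathbf t=(\alpha,\beta)$ with $\alpha\ge0$ and $\beta>0$. We define

$$
\ell(\mathbf x)=\tau+\beta\theta,\qquad Z(\mathbf t)=\int_{\mathcal C}e^{-\alpha F-\ell}\,d\mathbf x,\qquad \pi_{\mathbf t}=Z(\mathbf t)^{-1}e^{-\alpha F-\ell}\,d\mathbf x\ \text{ on }\mathcal C .
$$

The measure $\pi_{\mathbf t}$ is log-concave. By homogeneity, $\ell(\mathbf x)$ is independent of $\mathbf x/\ell(\mathbf x)$ and has the gamma distribution with shape $D=d+2+2\nu\alpha$. The mean $\bar{\mathbf x}$ of $\pi_{\mathbf t}$, with blocks $\bar X_i$, plays the role of the center. Let

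$$
\lambda(\alpha)=\min\{1/\alpha,\nu\}^{1/2},\qquad \lambda(0)=\sqrt\nu .
$$

**Lemma 2.1** *Consider a probability density proportional to $e^{-\alpha F-l}$ on a convex subset of $\mathcal C$, where $l$ is linear. Let $\bar X$ be the blocks of its mean. Then its covariance operator with respect to $\|\cdot\|_{\bar X}$ has norm at most $8\lambda(\alpha)^2$. Moreover, under $\pi_{\mathbf t}$ with $\alpha>0$,*

$$
\operatorname{Var}F\le\frac{2\nu}{\alpha},\qquad \operatorname{Var}\theta\le\frac{D(D+1)}{2n\alpha\beta^2}.\tag{2}
$$

*Proof* Put $Y_i=\bar X_i^{-1/2}X_i\bar X_i^{-1/2}$. Since $\mathbb E\operatorname{tr}Y_i=2$, Theorem A.1 gives $\mathbb E\|Y_i\|_F^2\le\mathbb E(\operatorname{tr}Y_i)^2\le8$. A linear function of unit dual norm can be written as $h=\sum_i\operatorname{tr}(\Theta_iY_i)$ with $\sum_i\|\Theta_i\|_F^2=1$. Hence $\operatorname{Var}h\le8\nu$.

The squared dual norm of $h$ with respect to $\nabla^2F(\mathbf x)$ is at most

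$$
\sum_i\|Y_i^{1/2}\Theta_iY_i^{1/2}\|_F^2\le\sum_i\|\Theta_i\|_F^2(\operatorname{tr}Y_i)^2 .
$$

So Theorem A.2 gives $\operatorname{Var}h\le8/\alpha$ when $\alpha>0$.

The squared dual norm of $\nabla F$ is at most $2\nu$. That of $\nabla\theta$ is at most $\theta^2/(2n)$, because of the $n$ blocks $\theta I$. Since $\beta^2\mathbb E\theta^2\le\mathbb E\ell^2=D(D+1)$, Theorem A.2 gives (2). □

Both ends of our path are explicit.

**Proposition 2.2**

*(i) Let $\mathbf t=(1/2,\beta)$ with $\beta=n/\delta$. Draw $\tau$, $\beta\theta$ and the ratios $y_j/\theta$ independently: the first two from gamma distributions with shapes $n+1$ and $n+2d+1$, and the ratios with density $\frac2\pi\sqrt{1-s^2}$. The law of $\mathbf x$ is within $O(\delta)$ of $\pi_{\mathbf t}$, and*

$$
Z(\mathbf t)=(1+O(\delta))\,Z_*,\qquad Z_*=n!\,(n+2d)!\,(\pi/2)^d\,\beta^{-(n+2d+1)} .
$$

*(ii) Let $\mathbf t=(0,\beta)$ with $\beta\le\delta/(nR)$. Under $\pi_{\mathbf t}$, the law of $\mathbf y/\tau$ is within $O(\delta)$ of the uniform distribution on $K$, and $Z(\mathbf t)=(1+O(\delta))\,d!\operatorname{vol}(K)/\beta$.*

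*Proof* (i) On the set $\{\tau\ge0,\ \|\mathbf y\|_\infty\le\theta\}$, the unnormalized density of $\pi_{\mathbf t}$ is

$$
f(\mathbf y,\tau)\,\theta^n\prod_j(\theta^2-y_j^2)^{1/2}\,e^{-\tau-\beta\theta}.
$$

Here $f=\prod_{i\le n}\det(\tau I+A_i(\mathbf y))^{1/2}$ on $\mathcal C$, and $f=0$ elsewhere. Replacing $f$ by $\tau^n$ gives the stated law, with total mass $Z_*$. Both $f$ and $\tau^n$ lie between $(\tau-\theta)_+^n$ and $(\tau+\theta)^n$. The integrals of these bounds against $e^{-\tau}d\tau$ differ by at most $n!(e^\theta-e^{-\theta})$. Therefore the $L^1$ distance of the two densities is at most

$$
Z_*\left[(1-1/\beta)^{-(n+2d+1)}-(1+1/\beta)^{-(n+2d+1)}\right]=O(\delta)Z_* .
$$

(ii) Put $\mathbf y=\tau\mathbf y'$ and integrate over $\theta$ and $\tau$. The unnormalized density of $\mathbf y'\in K$ is $d!\,\beta^{-1}(1+\beta\|\mathbf y'\|_\infty)^{-d-1}$. Its last factor is $1-O(\delta)$. □

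### 2.2 Building the lifted feasibility set

Let $\alpha\le1/2$. We call a scaling *admissible* for $\mathbf t$ if $\operatorname{dist}(S_i,\bar X_i)\le4$ for all $i$. The functions $\sigma_i(\mathbf x)=\det(S_i^{-1}X_i)^{1/2}$ are concave on $\mathcal C$. Hence

$$
\Omega=\{(\mathbf x,\mathbf z)\in\mathcal C\times\mathbb R^\nu:\ \ell(\mathbf x)\le D+1,\ \ |z_i|\le\sigma_i(\mathbf x)^{2\alpha}\ \text{ for all } i\}
$$

is a convex body. For $\alpha=1/2$, its curved walls have the form $u_iv_i\ge w_i^2+z_i^2$ after scaling.

Under the uniform distribution on $\Omega$, the density of $\mathbf x$ is proportional to $e^{-\alpha F}$ on $\mathcal C\cap\{\ell\le D+1\}$. Thus $\mathbf x/\ell(\mathbf x)$ has the same law as under $\pi_{\mathbf t}$. The value $\ell(\mathbf x)$ is independent of it and is distributed as $(D+1)U^{1/D}$, with $U$ uniform on $[0,1]$. Its mean is $D$, so the mean of $\mathbf x$ is again $\bar{\mathbf x}$.

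To compute collisions exactly, we replace the power by a broken line. Put $\kappa=\delta/\nu$. Take the nodes $(1+\kappa)^j$, $|j|\le j_*$, where $j_*$ is the least integer with $(1+\kappa)^{j_*}\ge e^4\kappa^{-3}$. Let $\psi$ be the piecewise linear function that vanishes at $0$, equals $s^{2\alpha}$ at the nodes, and is constant after the last node. It is concave and nondecreasing, and $\psi(s)\le s^{2\alpha}$. Between the first and the last node, $\psi(s)\ge(1-\kappa)s^{2\alpha}$.Let $\Omega'\subseteq\Omega$ be the convex body obtained by requiring $|z_i|\le\psi(\sigma_i(\mathbf x))$. We use the Euclidean norm $(\|\mathbf x\|_S^2+\|\mathbf z\|^2)^{1/2}$ on it.

**Lemma 2.3** *If $S$ is admissible, then:*

*(i) $\operatorname{vol}\Omega'\ge(1-7\delta)\operatorname{vol}\Omega$;*

*(ii) $\Omega'$ contains a ball of radius $e^{-4}/4$;*

*(iii) the uniform distribution on $\Omega'$ satisfies $\operatorname{Var}f\le T^2\,\mathbb E\|\nabla f\|^2$, where $T=C_1\lambda(\alpha)\sqrt L$ and $C_1$ is an absolute constant.*

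*Proof* (i) Take a uniform point of $\Omega$, and define $Y_i$ as in Lemma 2.1. By Markov's inequality, $\operatorname{tr}Y_i>1/\kappa$ has probability at most $2\kappa$. Choose at most $2\kappa^{-2}$ unit vectors such that every line in the plane makes an angle at most $\kappa^2$ with one of them. If $\operatorname{tr}Y_i\le1/\kappa$ and $Y_i$ has an eigenvalue below $\kappa^3$, then $\mathbf a^TY_i\mathbf a\le2\kappa^3$ for one of these vectors $\mathbf a$. By Theorem A.1, this has probability at most $4\kappa$.

Outside these two events, $\sigma_i\in[e^{-4}\kappa^3,e^4/\kappa]$. The new constraint on $z_i$ then fails with probability at most $\kappa$. Summing over $i$ gives $7\nu\kappa=7\delta$.

(ii) If $\|\mathbf x-\bar{\mathbf x}/2\|_S\le e^{-4}/4$, then $\frac14\bar X_i\preceq X_i\preceq\frac34\bar X_i$ for all $i$. Hence $\mathbf x$ and $\bar{\mathbf x}-\mathbf x$ belong to $\mathcal C$, so $\ell(\mathbf x)\le D$. Also $\psi(\sigma_i)\ge\min\{\sigma_i,1\}\ge e^{-4}/4$. The ball centered at $(\bar{\mathbf x}/2,\mathbf 0)$ is therefore contained in $\Omega'$.

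(iii) On $\Omega$, the covariance of $\mathbf x$ has norm $O(\lambda(\alpha)^2)$ by Lemma 2.1. By symmetry, the $z_i$ are uncorrelated with each other and with $\mathbf x$. Moreover, $\mathbb Ez_i^2\le1+\mathbb E\sigma_i^2=O(1)$. By (i), passing to $\Omega'$ at most doubles any variance. Now apply Theorem A.3. □

## 3 Lifted target-following algorithm

### 3.1 Targets and corrector

The targets $\mathbf t_k=(\alpha_k,\beta_k)$, $k=0,\dots,N$, start from $\mathbf t_0=(1/2,n/\delta)$. They form the following *phases*.

1. With $\alpha=1/2$, divide $\beta$ by $1+1/(11L\sqrt n)$ until $\beta\le\delta/(nR)$. After this, $\beta$ is fixed.
2. For $a=1/4,1/8,\dots$, decrease $\alpha$ from $2a$ to $a$ in $\lceil L\sqrt{2\nu a}\,\rceil$ equal steps. Each value of $a$ is one phase. Stop after the first $a\le1/(2\nu)$.
3. Set $\alpha=0$ in one step.

For a phase, let $m$ be its number of steps and $\lambda$ its largest value of $\lambda(\alpha)$. There are $O(\ln 2n)$ phases, and the definitions give

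$$
N\le\sum_{\text{phases}}m\lambda=O(L^2\sqrt n).\tag{3}
$$

We write $\pi_k$, $\mathbb E_k$, $Z_k$ and $\bar X^k$ for the objects that belong to $\mathbf t_k$.

A *billiard step* draws a standard Gaussian velocity and an exponential time with mean $T$. The point moves with this velocity for this time, and it is reflected specularly at the boundary.

The predictor changes the target and keeps the point. The *corrector* for a target $\mathbf t$ and a scaling $S$ acts on $\mathbf x$ as follows.

1. Rescale $\mathbf x$ so that $\ell(\mathbf x)=(D+1)U^{1/D}$, with $U$ uniform on $[0,1]$.
2. Draw each $z_i$ uniformly from $[-\sigma_i^{2\alpha},\sigma_i^{2\alpha}]$.
3. If $(\mathbf x,\mathbf z)\in\Omega'$, make $4L$ billiard steps in $\Omega'$, with $T$ as in Lemma 2.3.
4. Discard $\mathbf z$. Rescale $\mathbf x$ so that $\ell(\mathbf x)$ is a new gamma variable with shape $D$.

### 3.2 Maintaining the scaling

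Let $\mathsf A$ be the matrix of the map $\mathbf x\mapsto(X_1,\dots,X_\nu)\in\mathbb R^{3\nu}$. Write $\|\mathbf x\|_S^2=(\mathsf A\mathbf x)^TH(\mathsf A\mathbf x)$, where $H$ is block diagonal. With every scaling we store

$$
P(S)=\mathsf A(\mathsf A^TH\mathsf A)^{-1}\mathsf A^T .
$$

The means $\bar X^k$ are unknown, so we estimate them from a population of points, called *particles*. Each particle carries a *label*, the index of its current target. The recursion below makes the scaling of a particle depend only on the present positions of other particles.

Put $\Delta_0=1$, $\Delta_1=2$ and $\Delta_{j+1}=\lceil\Delta_j^{5/4}\rceil$ for $j\ge1$. Let $J$ be the least index with $\Delta_J\ge N$. Then $2^J=O(\ln^4N)=\tilde O(1)$. With a large absolute constant $C_2$, define

$$
\eta=\frac1{3J+1},\qquad a_j=\big(3(J-j)+1\big)\eta,\qquad N_0=\lceil C_2L/\eta^2\rceil .
$$

For a group $G$ of particles, $\hat X(G)$ denotes the blocks of their average. The scaling $\mathrm{Refresh}_j(S,G)$ is obtained from $S$ by replacing $S_i$ with $\hat X_i(G)$ whenever $\operatorname{dist}(S_i,\hat X_i(G))>a_j+2\eta$.

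**Algorithm 1: Lifted Target-Following Algorithm**

```
Input: the set K with the data in (1), and the accuracy ε.

Draw 2^(J+1)·N_0 independent particles as in Proposition 2.2(i).
Give them label 0 and split them into halves G1, G2.
for each phase, with first and last indices k and k', do
    Advance(J, G1, X̂(G2), k, k')
    Advance(J, G2, X̂(G1), k, k')
end for
Output: y/τ for the first particle.

procedure Advance(j, G, S, k, k')
    if j = 0 then
        apply the corrector for t_k' and S to each particle of G,
        and give that particle the label k'
    else
        split G into halves G1, G2
        cut [k,k'] into ⌈(k'−k)/Δ_(j−1)⌉ intervals of length ≤ Δ_(j−1)
        for each interval [l,l'], in increasing order, do
            Advance(j−1, G1, Refresh_j(S,G2), l, l')
            Advance(j−1, G2, Refresh_j(S,G1), l, l')
        end for
    end if
```

All splittings and cuts are fixed in advance. If a run meets an undefined operation, such as an initial particle outside $\mathcal C$, it stops and returns $\mathbf y^0$.

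## 4 Analysis of Algorithm 1

### 4.1 Analysis of the corrector step

**Theorem 4.1** *Let $\Omega'\subset\mathbb R^p$ be a convex body with piecewise smooth boundary that contains a ball of radius $r'$. Suppose that its uniform distribution satisfies $\operatorname{Var}f\le T^2\mathbb E\|\nabla f\|^2$. Then the billiard step is reversible for this distribution, and it contracts the $L^2$ norm of functions with mean zero by the factor $3/4$. From a uniform starting point, its expected number of reflections is at most $pT/r'$.*

*Proof* We have $\operatorname{area}(\partial\Omega')\le(p/r')\operatorname{vol}\Omega'$, so the last claim follows from (8) with $\chi=1$. Reversibility follows from Theorem A.5.

Let $U_s$ be the unitary group induced by the billiard flow on square integrable functions of the position and the Gaussian velocity $\mathbf v$. Let $\mathcal A$ be its skew-adjoint generator, and let $\mathbf n$ be the outer normal. Consider a vector field $\mathbf g\in H^1(\Omega')$ with $\mathbf g^T\mathbf n=0$ on the boundary. We claim that $\varphi=\mathbf v^T\mathbf g$ is in the domain of $\mathcal A$, and that $\mathcal A\varphi=\mathbf v^T(\nabla\mathbf g)\mathbf v$.

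For any smooth field $\mathbf g$, the difference

$$
U_s\varphi-\varphi-\int_0^sU_{s'}\big(\mathbf v^T(\nabla\mathbf g)\mathbf v\big)\,ds'
$$

is the sum of the jumps $-2(\mathbf v^T\mathbf n)(\mathbf g^T\mathbf n)$ at the reflections. By (8), its $L^1$ norm is at most $s\int_{\partial\Omega'}|\mathbf g^T\mathbf n|/\operatorname{vol}\Omega'$. Approximate the given field in $H^1$ by smooth fields. Since the trace map is continuous, the difference vanishes in the limit. This proves the claim.

Now let $f$ be a function of the position with mean zero. Take $u$ from Theorem A.4, and put $\varphi=\mathbf v^T\nabla u$. The Poincaré inequality gives $\|\varphi\|^2=\|\nabla u\|^2=\langle f,u\rangle\le T\|f\|\|\nabla u\|$. Gaussian integration and Theorem A.4 then yield

$$
\|\varphi\|\le T\|f\|,\qquad \langle f,\mathcal A\varphi\rangle=-\|f\|^2,\qquad \|\mathcal A\varphi\|^2=\|\Delta u\|^2+2\|\nabla^2u\|^2\le3\|f\|^2 .
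$$

Let $Q$ be the transition operator, and put $g=(1-T\mathcal A)^{-1}f$. Then $Qf$ is the average of $g$ over $\mathbf v$. Since $\mathcal A$ is skew-adjoint,

$$
\langle f,Qf\rangle=\|g\|^2=\|f\|^2-\|T\mathcal Ag\|^2 .
$$

For the same reason $\varphi\perp\mathcal A\varphi$, and

$$
\|f\|^2=-\langle g-T\mathcal Ag,\mathcal A\varphi\rangle=\langle T\mathcal Ag,\ \varphi/T+\mathcal A\varphi\rangle\le2\|T\mathcal Ag\|\,\|f\| .
$$

Thus $0\le\langle f,Qf\rangle\le\frac34\|f\|^2$. As $Q$ is self-adjoint, the result follows. □

**Lemma 4.2** *Given $P(S)$, a billiard step in the set $\Omega'$ of Section 2.2 costs $O(n^2+nL)$ operations, plus $O(nL)$ operations per reflection.*

*Proof* We store the position and the velocity in block coordinates. If $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^{3\nu}$, then $P(S)H^{1/2}\boldsymbol\xi$ is a standard Gaussian velocity for $\|\cdot\|_S$. This vector and the normal of the wall $\ell=D+1$ cost $O(n^2)$ operations.

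Every other wall involves only one pair $(X_i,z_i)$. Its normal consists of a combination of three columns of $P(S)$ and one coordinate of $\mathbf z$. So reflecting the velocity costs $O(n)$.

It remains to find the next collision. In $O(n)$ operations we compute the time interval on which the ray stays in $\mathcal C\cap\{\ell\le D+1\}$. On this interval $\sigma_i^2$ is a quadratic polynomial, so there are at most two parts on which $\sigma_i$ is monotone. On each part, the times at which $\sigma_i$ passes the nodes are ordered, and each of them solves a quadratic equation.

The function $\psi(\sigma_i)-|z_i|$ is concave in time and nonnegative at the start. Hence bisection over the nodes finds the linear piece of $\psi$ on which it becomes negative, if there is one. This takes $O(\ln j_*)=O(L)$ operations. On that piece, the exit time again solves a quadratic equation. We take the minimum over $i$. □

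**Lemma 4.3** *Let $S$ be admissible for $\mathbf t$, and let $Q_S$ be the kernel of the corrector. Let $\mu\le eL\,\pi_{\mathbf t}$ be a nonnegative measure of mass $|\mu|\le1$. Then*

$$
\big\|\mu Q_S-|\mu|\,\pi_{\mathbf t}\big\|=O(L\delta).
$$

*The expected cost of the corrector, integrated over $\mu$, is $\tilde O(n^2\lambda(\alpha))$.*

*Proof* Steps 1 and 2 send $\pi_{\mathbf t}$ to the uniform distribution on $\Omega$. So the image of $\mu$ has density at most $eL$ with respect to that distribution. By Lemma 2.3(i), its mass outside $\Omega'$ is $O(L\delta)$.

The remaining part has density at most $eL$ with respect to the uniform distribution on $\Omega'$, and billiard steps preserve this bound. By Theorem 4.1, after $4L$ steps it is within $eL(3/4)^{4L}\le eL\delta$ of a multiple of that distribution. The uniform distributions on $\Omega'$ and $\Omega$ differ by $O(\delta)$, and Step 4 sends the latter to $\pi_{\mathbf t}$. This proves the first claim.

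By Lemma 2.3(ii) and Theorem 4.1, each billiard step has $O(LnT)$ expected reflections. Lemma 4.2 now gives the cost. □

### 4.2 Analysis of the predictor step

Define

$$
h_k=(\alpha_{k-1}-\alpha_k)F+(\beta_{k-1}-\beta_k)\theta,\qquad \rho_k=\frac{d\pi_{k-1}}{d\pi_k}=\frac{Z_k}{Z_{k-1}}\,e^{-h_k}.
$$

For $k<N$, we have

$$
\operatorname{Var}h_k\le L^{-2}\quad\text{at every target }\ \mathbf t_k+s(\mathbf t_{k-1}-\mathbf t_k),\quad s\ge0 .\tag{4}
$$

Indeed, in the first phase $D\le10n$, so (2) gives $\operatorname{Var}\theta\le110n/\beta_k^2$ on this ray. In the phase with parameter $a$, it gives $\operatorname{Var}F\le2\nu/a$. The step sizes then imply (4).

**Lemma 4.4** *For $1\le k\le N$,*

$$
\mathbb E_k\rho_k^2\le2,\qquad \pi_{k-1}(\rho_k>eL)\le\delta,\qquad \max_i\operatorname{dist}(\bar X_i^{k-1},\bar X_i^k)\le3 .
$$

*Proof* We first show that $\mathbb E_k\rho_k^j\le j!$ for $2\le j\le L$. For $k<N$, the function $g(s)=\ln\mathbb E_ke^{-sh_k}$ satisfies $g(0)=0$ and $g''\le L^{-2}$ by (4). Hence

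$$
\ln\mathbb E_k\rho_k^j=g(j)-jg(1)\le\frac{j(j-1)}{2L^2}\le\frac12 .
$$

For $k=N$, the density $\rho_N$ is proportional to $\prod_i(\sqrt{\det X_i})^{2a}$ with $2a\nu\le1$. This function is concave, so Theorem A.1 applies.

The case $j=2$ is the first claim. The case $j=L$ gives

$$
\pi_{k-1}(\rho_k>eL)\le L!/(eL)^{L-1}\le\delta .
$$

Finally, let $f=\mathbf a^TX_i\mathbf a$, normalized so that $\mathbb E_kf=1$. The Cauchy–Schwarz inequality and Theorem A.1 give $\mathbb E_{k-1}f\le2$ and $\pi_{k-1}(f\le1/8)\le1/2$. Thus $1/16\le\mathbb E_{k-1}f\le2$, and $\ln16<3$. □

The next lemma shows that only a few blocks of the mean change over a short part of the path.

**Lemma 4.5** *Let $k$ and $l$ belong to the same phase. Then $\operatorname{dist}(\bar X_i^k,\bar X_i^l)>\eta$ for at most $(\lambda|k-l|/\eta)^2$ indices $i$.*

*Proof* In the last phase $\lambda^2=\nu$, and the claim is trivial. In any other phase, move linearly from $\mathbf t_j$ to $\mathbf t_{j-1}$ in unit time. The derivative of the mean is $-\operatorname{Cov}(\mathbf x,h_j)$. By Lemma 2.1 and (4), its norm $\|\cdot\|_{\bar X}$ is at most $\sqrt8\lambda/L\le\lambda$.

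For a curve $A(s)$ of positive definite matrices, the distance between its endpoints is at most $\int\|A^{-1/2}A'A^{-1/2}\|_F\,ds$. This follows by differentiating $\ln\mathbf a^TA(s)\mathbf a$. Minkowski's inequality now gives

$$
\sum_i\operatorname{dist}(\bar X_i^k,\bar X_i^l)^2\le\lambda^2|k-l|^2 ,
$$

which proves the claim. □

## 5 Derivation of complexity bounds for Algorithm 1

We call the average of a group with label $l$ *accurate* if $\operatorname{dist}(\hat X_i,\bar X_i^l)\le\eta$ for all $i$.

An average of at least $N_0$ independent points from $\pi_l$ is accurate with probability at least $1-\delta/(J+2)$. Indeed, the symmetric matrix $Y_i$ is determined by its quadratic form at $(1,0)$, $(0,1)$ and $(1,1)/\sqrt2$. By Theorem A.1, each of these three values has mean one and $j$th moment at most $j!$. Bernstein's inequality and a union bound give the assertion.

**Lemma 5.1** *If the averages used to form a scaling are accurate, then it is admissible whenever a corrector receives it. Each computation of a scaling and of its matrix $P$ has a deterministic cost bound, valid whenever the averages it depends on are accurate. The sum of these bounds is $\tilde O(n^{2.5})$.*

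*Proof* In a call $\mathrm{Advance}(j,G,S,k,k')$ we have $k'-k\le\Delta_j$. We claim that $S$ is blockwise within $a_j$ of $\bar X^k$ or of $\bar X^{k'}$. For $j=J$ this holds because $a_J=\eta$. A refresh at level $j$ by a group with label $l$ gives a scaling within $a_j+3\eta=a_{j-1}$ of $\bar X^l$, which proves the claim. Since $a_0=1$, Lemma 4.4 shows that the corrector receives an admissible scaling.

If a refresh replaces block $i$, then the mean of that block has moved by more than $\eta$ inside $[k,k']$. Write $b=k'-k$. By Lemma 4.5, the number $s$ of replaced blocks is at most $(\lambda b/\eta)^2$. The matrix $H$ changes by $EWE^T$, where $E$ selects $3s$ coordinates. The new matrix $P$ is

$$
P-PE\,(I+WE^TPE)^{-1}WE^TP .
$$

Multiplication in square blocks of order $3s$ computes it in $O(n^2(1+s^{0.4}))$ operations. Since $\Delta_j^{0.8}\le2\Delta_{j-1}$, all refreshes made directly by this call cost

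$$
\tilde O\Big(\big\lceil b/\Delta_{j-1}\big\rceil\,n^2(\lambda b/\eta)^{0.8}\Big)=\tilde O(n^2\lambda b).
$$

For a fixed group and phase, the lengths $b$ sum to $m$. There are fewer than $2^{J+2}=\tilde O(1)$ groups. Each phase also computes two matrices $P$ from scratch, at cost $O(n^{2.4})$. Now use (3). □

A *move* is one application of the corrector to one particle. There are $\tilde O(\sqrt n)$ moves, and their order and all labels are deterministic. Let $\Pi_j$ be the product of the measures $\pi_l$ given by the labels after move $j$.

A group does not move while a scaling derived from it is in use. Therefore the scaling in move $j$ is a function of the current positions of the other particles. In particular, move $j$ is a Markov kernel $Q_j$ on the population.

**Lemma 5.2** *Let $g$ be a function of the population with $0\le g\le1$. Let $\bar g$ be its average under $\Pi_{j-1}$ over the particle changed in move $j$. Then*

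$$
\|(g\,\Pi_{j-1})Q_j-\bar g\,\Pi_j\|=O(L\delta).\tag{5}
$$

*Under $\Pi_{j-1}$, after excluding an event of probability $2\delta$, the expected cost of the move is $\tilde O(n^2\lambda)$.*

*Proof* Fix the other particles. The scaling depends on at most $J+1$ averages of them. By Lemma 5.1, it is admissible except with probability $\delta$. Let $k$ be the new label of the moving particle. We discard the event $\rho_k>eL$, which has probability at most $\delta$ by Lemma 4.4. What remains of $g\,\pi_{k-1}$ is bounded by $eL\,\pi_k$. Apply Lemma 4.3, and integrate over the other particles. □

Taking $g=1$ and using Proposition 2.2(i), we see that for every $j$ the law of the population after move $j$ is within

$$
\delta_1=\tilde O(\sqrt n)\,\delta\tag{6}
$$

of $\Pi_j$. Here $\delta_1$ is the initial error plus the sum of the bounds (5) over all moves. We can now prove the main result.

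**Theorem 5.3** *Assume (1), and let $\varepsilon\in(0,1/2)$. With a suitable limit on its number of operations, Algorithm 1 returns a point whose law is within total variation distance $\varepsilon$ of the uniform distribution on $K$. Its expected number of real operations is*

$$
O\big(n^{2.5}\ln^{C}(2nR/\varepsilon)\big),
$$

*where $C$ is an absolute constant.*

*Proof* Without a limit, the error of the output is at most $\delta_1+O(\delta)\le\varepsilon/2$, by (6) and Proposition 2.2(ii).

Apart from $\tilde O(n^2)$ initial operations, the work consists of $\tilde O(\sqrt n)$ tasks. Each task is a move or the computation of a scaling. Under the corresponding product measure, Lemmas 5.1 and 5.2 bound its expected cost outside an event of probability $O(\delta)$. By (3), these bounds and the initial cost sum to some $W=\tilde O(n^{2.5})$.

Let $c$ be the total cost. For a number $B>0$, truncate the cost of each task at $B$ and apply (6). This gives

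$$
\mathbb E\min\{c,B\}\le W+\delta_2B,\qquad \delta_2=\tilde O(n)\,\delta\le\varepsilon/4 .\tag{7}
$$

Stop the algorithm after $B=4W/\varepsilon$ operations, and return $\mathbf y^0$ in that case. By (7), the expected cost is at most $2W$. The limit is reached with probability at most $2W/B=\varepsilon/2$. □

**Theorem 5.4** *Assume (1), and let $\varepsilon\in(0,1/2)$. In $O\big(n^3\varepsilon^{-2}\ln^C(2nR/\varepsilon)\big)$ real operations, one can compute a number that lies in $[(1-\varepsilon)\operatorname{vol}K,\ (1+\varepsilon)\operatorname{vol}K]$ with probability at least $3/4$.*

*Proof* Make $N_1=\lceil C_3N/\varepsilon^2\rceil$ independent runs, where $C_3$ is a large constant. In each run, let $\mathbf x_k$ be the first particle just after it receives label $k$. Let $\zeta_k$ be the average of $e^{-h_k(\mathbf x_k)}$ over the runs. In the normalized coordinates, we return

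$$
\frac{\beta_NZ_*}{d!\,\prod_{k=1}^N\zeta_k}.
$$

In the original coordinates this number is multiplied by $r^d$. By Proposition 2.2, it suffices to show that the logarithm of $\prod_k(\zeta_kZ_k/Z_{k-1})$ has absolute value at most $\varepsilon/4$.

Put $\xi_k=\min\{\rho_k(\mathbf x_k),eL\}-1$, and let $\bar\xi_k$ be its average over the runs. By Lemma 4.4 and (6), the truncation is never active, except with probability $O(N_1N\delta_1)$. When it is inactive, $\zeta_kZ_k/Z_{k-1}=1+\bar\xi_k$. The same estimates give

$$
|\mathbb E\xi_k|=O(L\delta_1),\qquad \mathbb E\xi_k^2\le1+O(L^2\delta_1).
$$

For $l<k$, apply (5) repeatedly, starting just after the first particle receives label $l$. Take $g=\min\{\rho_l,eL\}/(eL)$, evaluated at that particle. Moves of other particles leave $g$ unchanged, and the next move of the first particle replaces it by its mean. Hence $|\mathbb E\,\xi_l\xi_k|=O(L^2\delta_1)$.

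It follows that both $\mathbb E(\sum_k\bar\xi_k)^2$ and $\mathbb E\sum_k\bar\xi_k^2$ are at most

$$
N/N_1+O(N^2L^2\delta_1)\le2\varepsilon^2/C_3 .
$$

So, with probability at least $0.9$, both $|\sum_k\bar\xi_k|$ and $\sum_k\bar\xi_k^2$ are at most $\varepsilon/8$. Since $|\ln(1+s)-s|\le s^2$ for $|s|\le1/2$, the required bound follows.

Finally, stop all runs after a total of $20N_1W$ operations. By (7), this limit is reached with probability at most $1/20+N_1\delta_2$. The total failure probability is below $1/4$, and $N_1W=\tilde O(n^3/\varepsilon^2)$. □

## 6 Conclusion

We used the lifting idea behind the PTS to turn Gibbs measures of barriers into uniform measures on convex bodies. Under assumption (1), following these measures gives an almost uniform point in $\tilde O(n^{2.5})$ expected operations, and the volume in $\tilde O(n^3/\varepsilon^2)$ operations.

The bounds count real operations and use fast matrix multiplication. We have not analysed finite precision or made numerical experiments. It remains open whether the factor $\sqrt n$ in (3) can be replaced by $\sqrt d$. It would also be interesting to allow second-order or semidefinite blocks of large size.

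## Appendix I: Feasibility sets of monotone WLCPs

Let $M\in\mathbb R^{n\times n}$ satisfy $M+M^T=2V^TV$, where $V$ is a given matrix with $p\le n$ rows. Write $\mathbf v=M\mathbf u+\mathbf q$. For a target $(w_0,\mathbf w)$, the method of [8] works with the set and the barrier

$$
\mathcal F=\{\mathbf u:\ \mathbf u,\mathbf v\ge\mathbf 0,\ u_iv_i\ge w_i^2\ \text{for all } i,\ \mathbf u^T\mathbf v\le w_0\},
$$

$$
\Phi(\mathbf u)=-\ln(w_0-\mathbf u^T\mathbf v)-\sum_i\ln(u_iv_i-w_i^2).
$$

With proximity level $1/4$, each of its outer iterations ends at an interior point $\hat{\mathbf u}$ at which the Newton decrement of $\Phi$ is at most $1/4$.

**Corollary I.1** *Given such a point $\hat{\mathbf u}$, one can sample within total variation distance $\varepsilon$ from the density proportional to $(w_0-\mathbf u^T\mathbf v)^p$ on $\mathcal F$. The expected cost is $O(n^{2.5}\ln^C(2n/\varepsilon))$, independently of $M$, $\mathbf q$ and the target. For skew-symmetric $M$ one can take $p=0$, and the distribution is uniform.*

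*Proof* The barrier $\Phi$ has parameter $2n+1$. In the norm of $\nabla^2\Phi(\hat{\mathbf u})$, the set $\mathcal F$ therefore contains the unit ball around $\hat{\mathbf u}$ and lies in a ball of radius $O(n)$ [23, Chap. 5]. Orthonormal coordinates for this norm cost $O(n^{2.4})$ operations.

For $\mathbf u=\hat{\mathbf u}+\mathbf y$, write

$$
w_0-\mathbf u^T\mathbf v=r_0\big(1-\mathbf a^T\mathbf y-\|\hat V\mathbf y\|^2\big),\qquad \hat V=V/\sqrt{r_0},
$$

where $r_0>0$ is the value at $\hat{\mathbf u}$. The squared local norm of $\mathbf y$ is at least $(\mathbf a^T\mathbf y)^2+2\|\hat V\mathbf y\|^2$. Replace the constraint $\mathbf u^T\mathbf v\le w_0$ by

$$
s_j\ge(\hat V\mathbf y)_j^2\quad(j\le p),\qquad \sum_js_j+\mathbf a^T\mathbf y\le1 .
$$

The resulting set has the form (CFP) with $n+p+1$ blocks. Its fiber over $\mathbf y$ is a simplex whose volume is proportional to $(w_0-\mathbf u^T\mathbf v)^p$.

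The point $\mathbf y=\mathbf 0$, $s_j=1/(2n)$ is strictly feasible. In the new coordinates, the cube of radius $1/(4n)$ around it is feasible, and a cube of radius $O(n)$ contains the whole set. Apply Theorem 5.3 with $R=O(n^2)$. □

## Appendix II: Log-concave measures, billiards and some useful results

**Theorem A.1** *Let $f\ge0$ be concave on the support of a log-concave probability measure, with $\mathbb Ef=1$. Then $\mathbb Ef^j\le j!$ for all integers $j\ge1$, and $\mathbb P(f\le s)\le s$ for $s>0$.*

Indeed, $s\mapsto\mathbb P(f\ge s)$ is log-concave by Prékopa's theorem. The assertions are then the classical bounds for distributions with increasing failure rate [1, Chap. 4].

**Theorem A.2** ([2], Theorem 4.1) *Let $e^{-G}$ be a probability density on an open convex set, with $\nabla^2G\succ0$. Then $\operatorname{Var}h\le\mathbb E\,\nabla h^T[\nabla^2G]^{-1}\nabla h$ for every continuously differentiable $h\in L^2$.*

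**Theorem A.3** ([15]) *Every log-concave probability measure on $\mathbb R^p$, $p\ge2$, with covariance $\Sigma$ satisfies $\operatorname{Var}f\le C\ln p\,\|\Sigma\|\,\mathbb E\|\nabla f\|^2$, where $C$ is an absolute constant.*

**Theorem A.4** ([11], Sects. 3.1–3.2) *On a bounded convex domain, let $f\in L^2$ have mean zero. Then $-\Delta u=f$ has a solution $u\in H^2$ with zero normal derivative, and $\int\|\nabla^2u\|_F^2\le\int f^2$.*

**Theorem A.5** ([7], Chap. 6) *In a convex body $\Omega'$ with piecewise smooth boundary, the billiard flow is defined for all times for almost every initial state. It is reversed by $\mathbf v\mapsto-\mathbf v$, and it preserves the product of the uniform and the standard Gaussian distributions. Under this measure, every function $\chi\ge0$ of the collision point and the incoming velocity satisfies*

$$
\mathbb E\sum_{\text{collisions in }[0,s]}\chi=\frac{s}{\operatorname{vol}\Omega'}\int_{\partial\Omega'}\mathbb E_{\mathbf v}\big[\chi\,(\mathbf v^T\mathbf n)_+\big].\tag{8}
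$$
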